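# Bandit Learning over All Meta-paths of a Heterogeneous Information Network: Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

Bandit algorithms assisted by a *heterogeneous information network* (HIN) work with a few meta-paths selected by hand. A user's preference may follow any meta-path, and there are exponentially many of length at most $m$. This article determines, for every network schema and up to a subexponential factor, the cost of competing with all of them when the relations are symmetrically normalized. Let $\rho\ge1$ be the growth rate of the non-backtracking walks on the schema. We prove that the number of meta-paths that must be selected, and the number of network probes needed for average regret $\varepsilon$, both lie between $\Omega(\rho^m)$ and $\rho^m\exp(O(\sqrt{m\ln(1/\varepsilon)}\ln m))$. The cost is therefore subexponential exactly when the schema has average degree at most two. The upper bound holds because every meta-path is close to a linear combination of meta-paths that reverse direction only about $\sqrt m$ times, with coefficients that work on all networks. The square root cannot be improved in general. We also show that two relations at the item type already rule out polynomial cost.

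Additional Key Words and Phrases: Contextual bandit, heterogeneous information network, meta-path selection, non-backtracking walk

## 1 INTRODUCTION

A recommender system usually has side information of several kinds, such as friendships, categories and locations. A HIN stores this information, and a meta-path composes its relations into a new one. Zhang, Xie and Lui [20] brought meta-paths into contextual bandits. Their HUCB algorithm runs one base learner for each member of a given set $\mathcal P$ of meta-paths. It aims to match an algorithm that knows the user's preference over $\mathcal P$.

This leaves open where $\mathcal P$ comes from. Selecting meta-paths is a long-standing difficulty for HINs [17], and long meta-paths can be useful [13]. Taking all meta-paths of length at most $m$ makes $|\mathcal P|$ exponential in $m$. The regret bound stated for HUCB contains $\sqrt{T|\mathcal P|\ln|\mathcal P|}$. Model selection methods can reduce the dependence of the regret to a power of $\ln|\mathcal P|$ [11, 14], but they still process every candidate.

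This article shows that the relevant count is much smaller. Up to a subexponential factor, it is the number of meta-paths that *never reverse direction*. On the Yelp schema of [20] there are about $2^m$ meta-paths, and the cost is $\exp(\tilde O(\sqrt m))$. On the LastFM schema there are about $2.41^m$, and the cost is about $1.35^m$.

The main difficulty is that a reversal cannot be cancelled. Going from a business to its category and back loses information, and different round trips do not commute. We represent a meta-path as a product of projections indexed by a tree, and approximate this product by a polynomial of low degree. Each monomial turns out to be a meta-path with few reversals.

The contributions are the following:

- We give an explicit, network-independent set of base meta-paths that approximately spans all others (Section 3.1).
- We design the HLEG algorithm, which competes with the user's true preference over all meta-paths. Its work does not depend on the size of the network (Sections 3.2 and 3.3).
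- We prove unconditional lower bounds for all algorithms. They match the exponential rate on every schema (Section 3.4).

Section 2 sets up the problem and Section 3 states the results. Section 4 applies them to Yelp and LastFM. Section 5 contains the proofs, Section 6 discusses earlier work, and Section 7 concludes.

## 2 PROBLEM FORMULATION

### 2.1 Contextual Bandit

In round $t=1,\dots,T$, the agent is offered a set $\mathcal A_t$ of $K$ arms and chooses $a_t\in\mathcal A_t$. It receives a reward $y_t\in[-1,1]$ with conditional mean $f_t(a_t)$. Its regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}f_t(a)-f_t(a_t)\Big).$$

### 2.2 HIN-assisted Contextual Bandit over All Meta-paths

**Definition 1 (Schema and HIN).** A *schema* is a finite connected multigraph with node types $\mathcal K$ and a nonempty set $\mathcal R$ of directed relations. Each $r\in\mathcal R$ has a reverse $\bar r\in\mathcal R$, with $\bar{\bar r}=r$. A symmetric relation within one type, such as friendship, has $\bar r=r$. One type is the arm type.

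A *HIN* is a finite set of typed nodes with weights $W_r(v,v')=W_{\bar r}(v',v)\ge0$, which vanish unless the types of $v,v'$ match $r$. Put $\deg_r(v)=\sum_{v'}W_r(v,v')$ and

$$A_r(v,v')=\frac{W_r(v,v')}{\sqrt{\deg_r(v)\deg_{\bar r}(v')}},\qquad 0/0=0 .$$

This is the usual symmetric normalization [10]. We have $A_{\bar r}=A_r^\top$, and Cauchy–Schwarz gives $\|A_r\|\le1$ in operator norm.

**Definition 2 (Meta-path and leg).** A *meta-path* is a walk $p=r_1\cdots r_j$ in the schema, and $A_p=A_{r_1}\cdots A_{r_j}$. An empty walk acts as the identity on its type. A *leg* is a meta-path in which no relation is immediately followed by its reverse. The set $\mathcal P_m$ consists of all meta-paths of length at most $m$ that start at the arm type.

Let $H(r,r')=1$ if $rr'$ is a leg, and $0$ otherwise. Define

$$\rho=\max\{1,\text{ spectral radius of }H\},\qquad \nu=|\mathcal R|-2|\mathcal K|+2 .$$

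Thus $\nu\le2$ means that the average degree $|\mathcal R|/|\mathcal K|$ is at most two. Throughout, $c$, $C$ and implied constants are positive and depend only on the schema.

**Lemma 3.** *The number of legs of length $j\ge1$ is at most $Cj^{|\mathcal R|}\rho^j$, and it is at least $\rho^{j-1}$ if $\rho>1$. We have $\rho=1$ if and only if $\nu\le2$. If $\nu\le1$, every leg has length less than $2|\mathcal K|$.*

**Problem Formulation.** Round $t$ has a HIN $G_t$ and a matrix $X_t$ whose rows are node features $x_t(v)\in\mathbb R^d$. Both may depend on the past. The user has an unknown probability vector $w$ on $\mathcal P_m$ and unknown vectors $\theta_p$ with $\|\theta_p\|_2\le1$. With $A_p$ computed in $G_t$,

$$f_t=\sum_{p\in\mathcal P_m}w_p\,A_pX_t\theta_p .$$

We assume that, given the past and $(G_t,X_t)$, some $N_t>0$ satisfies

$$\sum_v\|x_t(v)\|_2^2\le N_t,\qquad \Pr(a\in\mathcal A_t)\le K/N_t\quad\text{for every arm }a.\tag{1}$$

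For example, (1) holds when the arms carry unit feature vectors and the candidates are drawn uniformly.

The agent reads the network through *probes*. A probe returns either the features and degrees of a node, or a random $r$-neighbor of a node, drawn in proportion to $W_r$. We study two quantities.

- $\mathrm{Sel}(m,\varepsilon)$ is the least $D$ such that, on every HIN, one can select at most $D$ meta-paths whose matrices span every $A_p$, $p\in\mathcal P_m$, to within $\varepsilon$ in operator norm.
- $\mathrm{Cost}(m,\varepsilon)$ is the least total number of probes with which some agent, for some horizon $T$, guarantees $R(T)\le\varepsilon T$ on all instances with $K=2$ and $d=1$.

**Remark.** Unlike [20], we have no hidden features, we assume (1), and we normalize each relation rather than each meta-path. If every arm has one attribute under $r$, then $A_{r\bar r}$ equals the normalized PathSim matrix of [20]. In general they differ, and Section 4 shows that the choice of normalization matters.

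## 3 ALGORITHM & THEORETICAL ANALYSIS

### 3.1 Base Meta-paths

Let $\mathcal D_{m,n}$ consist of the members of $\mathcal P_m$ that are concatenations of at most $n$ legs.

**Theorem 4.** *Let $m,n\ge1$ and $p\in\mathcal P_m$. There are real coefficients $c_{p,q}$ with $\sum_q|c_{p,q}|\le2(9m)^{n/2}$ such that, on every HIN,*

$$\Big\|A_p-\sum_{q\in\mathcal D_{m,n}}c_{p,q}A_q\Big\|\le e^{-n^2/(2m)} .$$

*Moreover, $|\mathcal D_{m,n}|\le\rho^m(m+1)^{Cn}$.*

When $\nu\le1$, Lemma 3 shows that the base meta-paths are also short. On such schemas, meta-paths of length $O(\sqrt{m\ln(1/\varepsilon)})$ span all those of length $m$ to within $\varepsilon$.

### 3.2 An Ensemble of Base Meta-paths

We estimate features by random walks. For $q=r_1\cdots r_j$ and an arm $a=v_0$, draw $v_i$ as a random $r_i$-neighbor of $v_{i-1}$ and set

$$Z_q(a)=x_t(v_j)\prod_{i=1}^j\sqrt{\deg_{r_i}(v_{i-1})/\deg_{\bar r_i}(v_i)} .$$

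If the walk gets stuck, set $Z_q(a)=0$. A master combines these estimates by exponential weights and explores by inverse gap weighting [1, 7]. For a target $\varepsilon\in(0,1)$, its parameters are

$$\delta=\Big(\frac{\varepsilon}{8K}\Big)^2,\quad n=\big\lceil\sqrt{2m\ln(1/\delta)}\,\big\rceil,\quad D=|\mathcal D_{m,n}|,\quad B=2\sqrt d\,(9m)^{n/2},$$

$$M=\lceil B^2/\delta^2\rceil,\quad \beta=\frac1{2\sqrt\delta},\quad \eta=\frac{\delta}{2B^2}\sqrt{\frac{2\ln(2dD)}T}.$$

**ALGORITHM 1: The HLEG algorithm**

**Init:** Give equal weights to the $2dD$ experts $\pm B\mathbf e_i\in\mathbb R^{dD}$.

**For** $t=1,\dots,T$:

1. For each $a\in\mathcal A_t$ and $q\in\mathcal D_{m,n}$, average $M$ independent copies of $Z_q(a)$. Concatenate over $q$ and clip each coordinate to $[-B/\delta,B/\delta]$, obtaining $\psi_t(a)$.
2. Let $u_t$ be the weighted mean of the experts. Let $\hat y_t(a)$ be $\langle u_t,\psi_t(a)\rangle$ clipped to $[-1,1]$.
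3. Let $b$ maximize $\hat y_t$, and put $\Delta_a=\hat y_t(b)-\hat y_t(a)$. Play each $a\ne b$ with probability $s_t(a)=1/(K+\beta\Delta_a)$, and play $b$ otherwise.
4. Multiply the weight of each expert $e$ by $\exp\big(-\eta(\hat y_t(a_t)-y_t)\langle e,\psi_t(a_t)\rangle\big)$.

### 3.3 Regret Analysis of HLEG

**Theorem 5.** *If $T\ge2(B/\delta)^4\ln(2dD)$, then HLEG has $R(T)\le\varepsilon T$. Each round uses $O(KDM(m+d))$ probes and arithmetic operations.*

For fixed $K,d,\varepsilon$, the required horizon is $\exp(O(\sqrt m\ln m))$ on every schema. The total work at that horizon is $\rho^m\exp(O(\sqrt m\ln m))$.

### 3.4 Lower Bounds

A *leaf* is a type from which exactly one relation leaves, such as "category". We write $\log^*$ for the iterated logarithm.

**Theorem 6.** *Let $e^{-m}\le\varepsilon\le1/16$ and $L=\ln(1/\varepsilon)$. Let $Q$ be either $\mathrm{Sel}(m,\varepsilon)$ or $\mathrm{Cost}(m,\varepsilon)$.*

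*(a) For every schema, $Q\ge c\rho^m$.*

*(b) If $\nu=2$ and the schema has a leaf, then $Q\ge c\exp(c\sqrt{mL})$.*

*(c) If at least two relations leave the arm type, then $Q\ge c\,2^{m^{\alpha}}$ with $\alpha=2^{-C\log^*m}$. This grows faster than every quasi-polynomial in $m$.*

*The bounds on Cost hold even when the network is static and the agent knows all its edges.*

Since $L\le\sqrt{mL}$, Theorems 4–6 combine into the main result.

**Corollary 7.** *For every schema, in the notation of Theorem 6,*

$$c\,\rho^m\ \le\ Q\ \le\ \rho^m\exp\big(C\sqrt{mL}\,\ln m\big).$$

*For fixed $\varepsilon$, $Q^{1/m}\to\rho$. In particular, $Q$ is subexponential in $m$ if and only if $|\mathcal R|\le2|\mathcal K|$.*

## 4 THE SCHEMAS OF YELP AND LASTFM

We use the schemas of [20], allowing every link to be traversed in both directions. Yelp joins businesses to users, categories and locations. LastFM is a triangle on users, artists and tags. Both also have a relation among users. For fixed $\varepsilon$ we obtain the following, with bases rounded.

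| Schema | $\nu$ | All meta-paths | Sel and Cost |
|---|---|---|---|
| Yelp, mutual friendship | 1 | $2^m$ | $\exp(\tilde O(\sqrt m))$, not quasi-polynomial |
| Yelp, directed following | 2 | $2.56^m$ | $\exp(\tilde\Theta(\sqrt m))$ |
| LastFM, mutual friendship | 3 | $2.41^m$ | $1.353^{m+o(m)}$ |

On LastFM, a leg that completes a lap of the triangle either starts another lap, or takes the friendship link and starts a lap in either direction. Hence $\rho^{-3}+2\rho^{-4}=1$.

**Normalization.** If $A_r(v,v')$ is replaced by the row-normalized $W_r(v,v')/\deg_r(v)$, both quantities are $\Omega(2^{m/4})$ already on Yelp (Remark 9). The choice of normalization thus decides whether subexponential learning is possible on that schema.

## 5 PROOFS OF THEOREMS AND LEMMAS

### 5.1 Proof of Theorem 5

**Features.** Summing over walks gives $\mathbb EZ_q(a)=(A_qX_t)(a)$ and

$$\sum_a\mathbb E\|Z_q(a)\|_2^2=\sum_{v_0,\dots,v_j}\|x_t(v_j)\|_2^2\prod_{i=1}^j\frac{W_{r_i}(v_{i-1},v_i)}{\deg_{\bar r_i}(v_i)}\le N_t .$$

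For the inequality, sum over $v_0$, then over $v_1$, and so on.

Define $u\in\mathbb R^{dD}$ by the blocks $u^q=\sum_pw_pc_{p,q}\theta_p$. By Theorem 4, $u$ does not depend on $t$, $\|u\|_1\le B$, and $\|f_t-\sum_qA_qX_tu^q\|_2\le\delta\sqrt{N_t}$.

Let $a$ be a uniform member of $\mathcal A_t$. By (1), it equals any given arm with probability at most $1/N_t$. So the approximation error at $a$ has expected absolute value at most $\delta$, and $\mathbb E\|Z_q(a)\|_2^2\le1$.

In each coordinate, averaging leaves an expected absolute error of at most $M^{-1/2}\le\delta/B$. Clipping changes a number $z$ by at most $z^2\delta/B$, so it adds at most $\delta/B$. Therefore $\mathbb E|\langle u,\psi_t(a)\rangle-f_t(a)|\le3\delta$. Bounding the played arm by the sum over the candidates gives

$$\mathbb E|\langle u,\psi_t(a_t)\rangle-f_t(a_t)|\le3K\delta.\tag{2}$$

**Prediction.** In this step we suppress the argument $a_t$. Exponential weights with $k$ experts, losses in $[-\Lambda,\Lambda]$ and rate $\Lambda^{-1}\sqrt{2\ln k/T}$ has regret at most $\Lambda\sqrt{2T\ln k}$ [5, Theorem 2.2]. Here $\Lambda=2B^2/\delta$, and $u$ lies in the convex hull of the experts. By the assumption on $T$,

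$$\sum_t(\hat y_t-y_t)\langle u_t-u,\psi_t\rangle\le2\delta T .$$

In expectation we may replace $y_t$ by $f_t$. Since $|f_t|\le1$, clipping gives $(\hat y_t-f_t)(\langle u_t,\psi_t\rangle-f_t)\ge(\hat y_t-f_t)^2$. Using (2) and $|\hat y_t-f_t|\le2$,

$$\sum_t\mathbb E(\hat y_t-f_t)^2\le2\delta T+6K\delta T\le8K\delta T.\tag{3}$$

**Regret.** We follow [7]. Put $e(a)=\hat y_t(a)-f_t(a)$ and $E=\sum_as_t(a)e(a)^2$, and let $a^*$ be the best arm. The conditional regret of round $t$ equals

$$\sum_as_t(a)\Delta_a+\sum_as_t(a)e(a)-e(a^*)-\Delta_{a^*}.$$

The first three terms are at most $\frac{K-1}\beta$, $\frac1{2\beta}+\frac{\beta E}2$ and $\frac1{2\beta s_t(a^*)}+\frac{\beta E}2$, respectively. Since $1/s_t(a^*)\le K+\beta\Delta_{a^*}$, the total is at most $2K/\beta+\beta E$. By (3),

$$R(T)\le2KT/\beta+8\beta K\delta T=8K\sqrt\delta\,T=\varepsilon T .$$

The work is dominated by the $KDM$ walks in Step 1. □

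### 5.2 Proof of Lemma 3

The number of legs of length $j$ is the sum of the entries of $H^{j-1}$. This is at least the spectral radius of $H^{j-1}$, and the Jordan form gives the upper bound.

A spanning tree uses $2(|\mathcal K|-1)$ directed relations and leaves $\nu$ *extra* ones. Between extra relations, a leg follows the unique tree path. So a leg is determined by its end types and its sequence of extra relations. The sequences that occur are exactly those in which no term is followed by its reverse. There are $\nu(\nu-1)^{i-1}$ such sequences with $i\ge1$ terms, and a leg with $i$ extra relations has length between $i$ and $(i+1)|\mathcal K|-1$. Hence the number of legs grows exponentially exactly when $\nu\ge3$. If $\nu\le1$, then $i\le1$. □

### 5.3 Proof of Theorem 4

Let $p=r_1\cdots r_j$. We may assume $j\ge2$, since otherwise $p\in\mathcal D_{m,n}$.

**Step 1: a meta-path is a product of projections.** Write $[q]$ for the leg obtained from $q$ by repeatedly deleting pairs $r\bar r$. The legs starting at the arm type form a tree in which $q$ is adjacent to $[qr]$. The vertices $v_i=[r_1\cdots r_i]$, $0\le i\le j$, form a walk on this tree. For two vertices $u,v$, let $A[u,v]$ be the matrix of the leg that labels the tree path from $u$ to $v$.

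For each visited $v$ we construct an isometry $U_v$, from the vectors indexed by the nodes of its end type into a common Euclidean space, such that

$$U_u^\top U_v=A[u,v].\tag{4}$$

Start with $U_{v_0}=I$. When the walk first enters $v$, coming from $u$, put $A=A[u,v]$. Add a new orthogonal summand to the common space and set

$$U_v=U_uA\ \oplus\ (I-A^\top A)^{1/2}.$$

Then $U_v^\top U_v=I$. For an earlier vertex $u'$, the tree path from $u'$ to $v$ passes through $u$, so $U_{u'}^\top U_v=A[u',u]A=A[u',v]$. This proves (4).

Let $P_i=U_{v_i}U_{v_i}^\top$, an orthogonal projection. For $0<i_1<\dots<i_l<j$, equation (4) gives

$$U_{v_0}^\top P_{i_1}\cdots P_{i_l}U_{v_j}=A[v_0,v_{i_1}]\,A[v_{i_1},v_{i_2}]\cdots A[v_{i_l},v_j].\tag{5}$$

The right side is the matrix of a meta-path with at most $l+1$ legs and length at most $j$. When all indices are present, it equals $A_p$.

**Step 2: lowering the degree.** A bound of the following kind is known [8]. We give a direct proof, which also supplies the coefficient bound. Put $\lambda=n/m$, $\tau=e^\lambda$ and

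$$g(z)=\frac{(1+\tau^2)(1+z)}{2(\tau^2+z)} .$$

This function is analytic for $|z|<\tau^2$, with $g(1)=1$ and $g(-1)=0$. On $|z|=\tau$ we have $|\tau^2+z|=\tau|1+z|$, so $|g(z)|=\cosh\lambda$. Consider the ordered product

$$F(z)=\prod_{i=1}^{j-1}\big(g(z)P_i+g(-z)(I-P_i)\big)=\sum_{l\ge0}F_lz^l .$$

Then $F(1)=P_1\cdots P_{j-1}$, and $\|F(z)\|\le\cosh^m\lambda\le e^{m\lambda^2/2}$ on $|z|=\tau$.

With $Y_i=2P_i-I$, the $i$th factor is $g_0(z)I+g_1(z)Y_i$, where $g_0,g_1$ are the even and odd parts of $g$. Since $g_1(0)=0$, the coefficient $F_l$ is a combination of ordered products $Y_S=\prod_{i\in S}Y_i$ with $|S|\le l$. Hence

$$\tilde F:=\sum_{l<n}\big(1-\tau^{-2(n-l)}\big)F_l=\sum_{|S|<n}b_SY_S,$$

with real $b_S$ that do not depend on the projections.

The Poisson kernel $k(\phi)=\sum_{l\in\mathbb Z}\tau^{-|l|}e^{il\phi}$ is nonnegative and has mean one. Comparing coefficients,

$$F(1)-\tilde F=\sum_l\tau^{l-n-|l-n|}F_l=\frac{\tau^{-n}}{2\pi}\int_0^{2\pi}F(\tau e^{i\phi})e^{-in\phi}k(\phi)\,d\phi .$$

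Therefore

$$\|P_1\cdots P_{j-1}-\tilde F\|\le e^{-n\lambda+m\lambda^2/2}=e^{-n^2/(2m)}.\tag{6}$$

**Step 3: returning to meta-paths.** Expand $\tilde F$ in ordered products of fewer than $n$ of the $P_i$, and multiply by $U_{v_0}^\top$ and $U_{v_j}$. By (5) and (6), this is the required approximation.

Applied to scalars $Y_i=\pm1$, inequality (6) gives $|\tilde F|\le2$. So $\sum_Sb_S^2\le4$ by Parseval. There are at most $m^n$ sets $S$, so $\sum_S|b_S|\le2m^{n/2}$. Substituting $Y_i=2P_i-I$ multiplies this by at most $3^n$.

Finally, there are at most $(m+1)^n$ choices for the lengths of $n$ possibly empty legs with total length at most $m$. By Lemma 3, each choice gives at most $(Cm^{|\mathcal R|})^n\rho^m$ meta-paths. □

### 5.4 Proof of Theorem 6

Put $\gamma=5\varepsilon$. Call $S\subseteq\mathcal P_m$ *separated* if there are a HIN, a finite set $\Gamma$, distinct arms $(a_g)_{g\in\Gamma}$ and distinct nodes $(b_g)_{g\in\Gamma}$ such that:

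- for each $p\in S$, $A_p(a_g,b_{g'})=c_p\kappa_p(g,g')$, where $c_p\ge\gamma$ and $\kappa_p$ is a stochastic matrix;
- every row of every $\kappa_p$ has an entry of at least $3/4$;
- $\sum_{p\in S}\kappa_p(g,g')\le2$ for all $g,g'$.

**Lemma 8.** *If $S$ is separated, then $\mathrm{Sel}(m,\varepsilon)\ge|S|/4$ and $\mathrm{Cost}(m,\varepsilon)\ge|S|/32$.*

*Proof.* Fix $g$ and put $k_p=\kappa_p(g,\cdot)$. The matrix with rows $k_p$ has row sums $1$ and column sums at most $2$, so its squared operator norm is at most $2$. A valid selection of $D$ meta-paths gives a subspace of dimension at most $D$ within distance $\varepsilon/\gamma=1/5$ of every $k_p$. The projection $\Pi$ onto it satisfies

$$2D\ge\sum_p\|\Pi k_p\|_2^2\ge|S|(9/16-1/25)\ge|S|/2 .$$

For Cost, take an agent with horizon $T$ and at most $|S|/32$ probes. Form disjoint copies of the HIN indexed by $(\sigma,j)\in\{\pm1\}\times[J]$, where $J=8T^2$. Draw $p\in S$ and $h:\Gamma\times[J]\to\{\pm1\}$ uniformly. Give $b_g$ the feature $\sigma h(g,j)$ in copy $(\sigma,j)$, and set all other features to zero.

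In round $t$, draw $(g_t,j_t)$ uniformly and offer the two copies of $a_{g_t}$ indexed by $(\pm1,j_t)$. Draw a hidden $g_t'\sim\kappa_p(g_t,\cdot)$, and pay $\gamma\sigma h(g'_t,j_t)$ for the choice $\sigma$. This is a valid instance with $w_p=1$, $\theta_p=\gamma/c_p$ and $N_t=2J|\Gamma|$. The better arm has mean at least $\gamma/2$.

Compare it with an ideal game that pays $\gamma\sigma z_t$, where the $z_t$ are fresh uniform signs. There the agent's expected reward is zero. Given the pairs $(g_t,j_t)$, its view is independent of $p$ and the $g_t'$.

Call an ideal run *bad* if two $j_t$ coincide, or if the agent probes some value $h(g_t',j_t)$. The first event has probability at most $1/16$. When the $j_t$ are distinct, each probe concerns at most one round and hits with probability at most $2/|S|$. So a run is bad with probability at most $1/8$.

When the $j_t$ are distinct, overwrite each $h(g_t',j_t)$ by $z_t$. This preserves the joint law of $h$, $p$ and the triples $(g_t,j_t,g'_t)$. The real game with the new $h$ agrees with the ideal game unless the run is bad. The agent therefore earns at most $2\gamma/8$ per round in expectation. For some $p$ and $h$, its regret is at least $\gamma T/4>\varepsilon T$. □

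**Proof of (a).** If $\rho=1$ or $m\le|\mathcal K|$, let $S$ consist of the empty meta-path. Otherwise Lemma 3 gives $c\rho^m$ legs of length $m-|\mathcal K|$ with common end types. Prefix them by a fixed shortest path from the arm type and delete pairs $r\bar r$. This map is injective, so it gives a set $S\subseteq\mathcal P_m$ of at least $c\rho^m$ legs with a common end type.

Let $\mathcal B$ be the set of legs in $\mathcal P_m$. The partial map $q\mapsto[qr]$ on $\mathcal B$ is inverted by the partial map of $\bar r$. Extend these maps to permutations $\pi_r$ with $\pi_{\bar r}=\pi_r^{-1}$, using fixed points when $r=\bar r$. Permutations act on the right. For $p\in S$, the product $\pi_p$ sends the empty leg to $p$, so these products are distinct.

Let $\Gamma$ be the symmetric group of $\mathcal B$. Give every type a copy of $\Gamma$, and let the edges be $W_r(g,g\pi_r)=1$. Then $A_p$ sends $g$ to $g\pi_p$, so $S$ is separated with $c_p=1$. □

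**A gadget for (b) and (c).** Partition a node set into blocks and give the nodes weights $\mu\ge0$. The associated *averaging projection* projects onto the span of the restrictions of $\sqrt\mu$ to the blocks. It equals $A_{r\bar r}$ if each block has one attribute node, joined under $r$ to each member $v$ with weight $\mu(v)$.

Let $\pi$ be a permutation of a finite set $\Omega$. For $\ell\ge2$ and $0\le j\le\ell$, put $\phi_j=2\arctan(j/\ell)$. For $1\le j\le\ell$, define averaging projections on $\Omega\times\{0,1\}$:

- $\Pi_j$ projects onto the span of the vectors $\cos\phi_j\,\mathbf e_{\omega,0}+\sin\phi_j\,\mathbf e_{\omega,1}$;
- $\Pi_{\ell+j}$ projects onto the span of the vectors $\cos\phi_j\,\mathbf e_{\omega,1}+\sin\phi_j\,\mathbf e_{\pi(\omega),0}$.

The angles increase from $0$ to $\pi/2$ in steps of at most $2/\ell$, and $\cos x\ge e^{-x^2}$ on $[0,1]$. Hence

$$\mathbf e_{\omega,0}^\top\Pi_1\cdots\Pi_{2\ell}=\chi_\ell\,\mathbf e_{\pi(\omega),0}^\top,\qquad \chi_\ell=\prod_{j=1}^\ell\cos^2(\phi_j-\phi_{j-1})\ge e^{-7/\ell}.\tag{7}$$

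**Proof of (b).** Let $\Omega=\{0,1\}^n$, and let $\pi_i$ flip bit $i$. Fix a leaf, and let $r$ be the relation into it from its neighbor, which we call the hub. Give every type except this leaf the node set $\Omega\times\{0,1\}\times\mathbb Z_{2n\ell+1}$. The last coordinate is a clock.

Let the spanning tree relations among these types be identity matchings. If the two extra relations are reverses of each other, let one of them add $1$ to the clock. If both are symmetric, let them act on the clock by $k\mapsto-k$ and $k\mapsto1-k$. In either case, some closed meta-path $e$ at the hub, of length at most $3|\mathcal K|$, adds $1$ to the clock.

At clock value $2\ell(i-1)+j$, where $1\le j\le2\ell$, attach leaf nodes so that $r\bar r$ acts as the projection $\Pi_j$ for $\pi_i$. Let $a_\omega$ be the arm $(\omega,0,0)$. If the leaf is the arm type, let $a_\omega$ instead be a new leaf node joined only to the hub node $(\omega,0,0)$. Let $b_\omega$ be the hub node $(\omega,0,2n\ell)$.

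For $s\in\{0,1\}^n$, the meta-path $p_s$ first follows the tree to the hub. Then, for $i=1,\dots,n$, it follows $(e\,r\bar r)^{2\ell}$ if $s_i=1$, and $e^{2\ell}$ otherwise. Its length is at most $C_0n\ell$, where $C_0=11|\mathcal K|$. By (7),

$$A_{p_s}(a_\omega,b_{\omega'})=\chi_\ell^{|s|}\,\mathbb 1\{\omega'=\omega\oplus s\}.$$

Choose $n=\lfloor\sqrt{mL}/(2C_0)\rfloor$. If $n=0$, the claim follows from (a). Otherwise take $\ell=\lfloor m/(C_0n)\rfloor\ge2$. Then $7n/\ell\le14C_0n^2/m\le L/3$, so $\chi_\ell^n\ge\varepsilon^{1/3}\ge\gamma$. The $2^n$ meta-paths $p_s$ are separated. □

**Proof of (c).** The schema may now offer no clock. We show instead that two round trips can imitate many averaging projections. In Steps 1 and 2 all node weights are positive.

*Step 1: reducing the alphabet.* Let $P_1,\dots,P_k$ be averaging projections on $V$. Fix $b\ge2$ and $0<\delta\le(kb)^{-1/2}$. Add a copy of $V$ for each $a\in[k]$ and $1\le i<b$. Write a vector as $y=(y^0,(y^{a,i}))$, and put $\iota x=(x,0)$. Consider the constraints

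$$(1,a):\ y^{a,1}=\delta y^0;\qquad (i,a):\ y^{a,i}=y^{a,i-1}\ \ (1<i<b);\qquad (b,a):\ P_ay^{a,b-1}=y^{a,b-1}.$$

For $\mathcal U\subseteq[k]$, let $E_{i,\mathcal U}$ project onto the vectors that satisfy $(i,a)$ for all $a\in\mathcal U$. This is an averaging projection, and its weights can be chosen independently of $\mathcal U$.

Suppose $\mathcal U_1\cap\dots\cap\mathcal U_b=\{a\}$, and put $E=E_{1,\mathcal U_1}\cdots E_{b,\mathcal U_b}$. We claim that

$$\|E^N\iota-\iota P_a\|\le\delta\sqrt{kb}+\big(1-\delta^2/(25b^3)\big)^{N/2}.\tag{8}$$

Call the copy $(a',i)$ *attached* if $a'\in\mathcal U_1\cap\dots\cap\mathcal U_i$. No imposed constraint links an unattached copy to $V$ or to an attached copy. So we may restrict to $V$ and the attached copies. Put $\iota'x=(x,\delta x,\dots,\delta x)$. The common range of the $b$ projections is $Z=\iota'(\operatorname{ran}P_a)$.

If $P_ax=0$, then $\iota x\perp Z$. If $P_ax=x$, then $\iota x$ is within $\delta\sqrt{kb}\,\|x\|$ of $Z$. So the projection $P_Z$ onto $Z$ satisfies $\|P_Z\iota-\iota P_a\|\le\delta\sqrt{kb}$.

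For any $y$, put $\Delta=\max_i\|y-E_{i,\mathcal U_i}y\|$. Each imposed constraint is violated by at most $2\Delta$. Hence $\|y^{a',i}-\delta y^0\|\le2b\Delta$ for every attached copy, and $\delta\|y^0-P_ay^0\|\le2b\Delta$. It follows that

$$\operatorname{dist}(y,Z)\le2b\Delta\sqrt{kb}+2\sqrt2\,b\Delta/\delta\le5b\Delta/\delta .$$

When the $b$ projections are applied to $y$ in turn, the squared step lengths sum to $\|y\|^2-\|Ey\|^2$, and each range is visited. Thus $\Delta^2\le b(\|y\|^2-\|Ey\|^2)$. For $y\perp Z$ this gives $\|Ey\|^2\le(1-\delta^2/(25b^3))\|y\|^2$. Since $E$ fixes $Z$ and preserves $Z^\perp$, (8) follows.

By (8), each $P_a$ is imitated to accuracy $\xi$ by a word of length $(kb/\xi)^{O(1)}$. These errors add along a product. For $k\ge7$, take $b=\lceil\log_2k\rceil$, give the indices distinct $b$-bit labels, and let $\mathcal U_i$ contain those that agree with $a$ in bit $i$. The new alphabet has $2b<k$ letters. After $O(\log^*k)$ repetitions, at most six letters remain.

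*Step 2: reaching two relations.* With $k\le6$, apply (8) with $b=2$, $\mathcal U_1=\{1,\dots,a\}$ and $\mathcal U_2=\{a,\dots,k\}$. The new letters form two nested chains.

Write one chain as $E_1\succeq\dots\succeq E_k$, with common weights $\mu$, and put $E_0=I$. Let $1/\zeta\ge2$ be an integer. Set $\lambda_j=\zeta^{2j}$ for $j\ge1$, $\lambda_0=1-\sum_{j\ge1}\lambda_j$, and $\Theta=\sum_j\lambda_jE_j$.

The eigenvalues of $\Theta$ lie in $[1-2\zeta^{2j+2},1]$ on $\operatorname{ran}E_j$, and in $[0,1-\zeta^{2j}]$ on its complement. Hence $\|\Theta^{N}-E_j\|\le2\zeta$ for $N=\zeta^{-2j-1}\le\zeta^{-13}$. Also $\Theta=A_{r\bar r}$ when each block of each $E_j$ has an attribute node with edge weights $\lambda_j\mu(v)$. Realize the two chains in this way by two relations leaving the arm type, each with its own new attribute nodes.

*Step 3: the separated set.* Let $n\ge2$, $\xi=1/(8n)$ and $\ell=\lceil28/\xi\rceil$. Use the alphabet $[n]\times[2\ell]$. For $s\in\{0,1\}^n$, form the word that lists $(i,1),\dots,(i,2\ell)$ for each $i$ with $s_i=1$.

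We build $n$ components, each starting from the node set $\{0,1\}\times\{0,1\}$. In component $i$, the letter $(i,j)$ acts as $\Pi_j$ for the bit flip, and all other letters act as the identity. Replace zero weights by a sufficiently small positive weight. By (7), the word's $2\times2$ submatrix on the nodes $(z,0)$ is entrywise within $\xi/2$ of the permutation matrix of $z\mapsto z\oplus s_i$.

Apply Steps 1 and 2 to every component, dividing a further error of $\xi/2$ equally among the $O(\log^*n)$ substitutions. Each substitution raises the bound on the word length to a constant power. The substituted words depend only on the alphabet size and the accuracy, so they are the same in all components. We obtain meta-paths $p_s$ of length at most $n^{2^{O(\log^*n)}}$.

Every step respects the symmetry $z\mapsto1-z$. So each final $2\times2$ submatrix is nonnegative and has two equal row sums, each at least $1-\xi$. After normalization it outputs the wrong bit with probability at most $2\xi$.

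Take the product of the components, in which nodes are tuples and edge weights multiply. Its round-trip matrices are the tensor products of those of the components. Let $a_g=b_g=((g_i,0))_{i\le n}$ for $g\in\{0,1\}^n$. Then $c_{p_s}\ge(1-\xi)^n\ge\gamma$, and

$$\kappa_{p_s}(g,g\oplus s)\ge1-2n\xi=\tfrac34,\qquad \sum_s\kappa_{p_s}(g,g')\le(1+2\xi)^n\le2 .$$

So the $2^n$ meta-paths are separated. For $C$ large enough, $n=\lfloor m^{2^{-C\log^*m}}\rfloor$ keeps their length at most $m$. If this $n$ is below $2$, the claim follows from (a). □

**Remark 9 (Row normalization).** On Yelp, take businesses $(g,i)$ with $g\in\{0,1\}^n$ and $0\le i\le2n$. Let $r_0,r_1,r_2$ be the three relations leaving this type. For $z\in\{0,1\}$, let $(g,2i-2)$ and $(g\oplus z\mathbf e_i,2i-1)$ share an $r_z$-neighbor. Let $(g,2i-1)$ and $(g,2i)$ share an $r_2$-neighbor. In each pair, use weight $1$ at the lower node and $2n$ at the upper node.

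Under row normalization, $\prod_ir_{s_i}\bar r_{s_i}r_2\bar r_2$ reaches the last layer from $(g,0)$ with probability $(1+1/(2n))^{-2n}\ge1/e>\gamma$, and only at $(g\oplus s,2n)$. Lemma 8 does not use the normalization, so it gives the bound $2^{\lfloor m/4\rfloor}/32$.

## 6 RELATED WORK

**Contextual bandit algorithms.** HUCB [20] is the starting point of this article. Selection among many linear representations is studied in [11, 14], and general regression classes in [7]. Applied to $\mathcal P_m$, these methods enumerate it or assume an oracle for it. We know of no earlier guarantee for all meta-paths with subexponential total work. HLEG uses inverse gap weighting from [1, 7] and the matching loss idea from [9].

**HIN and meta-path selection.** Sun et al. [18] observed that long meta-paths give poor similarity measures, and the survey [17] raises their effect on other tasks as unstudied. Graph transformer networks [19] and progressive sampling [13] search for useful meta-paths, without worst-case guarantees. Cohen [6] proved cryptographic hardness of learning a string from automata that accept it. That problem resembles learning a single meta-path in a network of deterministic relations.

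**Products of projections.** Square-root degree reduction is classical for powers [15] and for conjunctions [4]. For noncommuting positive contractions, degree $O(\sqrt{m\ln(1/\varepsilon)})$ is obtained in [8, Section 5], so we do not claim the order of (6) as new. That result does not apply directly to the rectangular or indefinite matrices $A_r$. We connect the two through the dilation (4), which goes back to Sz.-Nagy and, for free groups, to Bożejko [3]. The Poisson kernel truncation is a classical device of approximation theory.

The permutations in Theorem 6(a) follow the standard proof that free groups are residually finite. Rotation through many small projections, and extraction of nested projections from powers of one operator, appear in work on the Amemiya–Ando problem [12, 16].

## 7 CONCLUSION

Under symmetric normalization, the non-backtracking growth rate of the schema determines both how many meta-paths are needed and the cost of learning over all of them. Meta-paths with about $\sqrt m$ reversals attain this rate on every network, and no algorithm attains a smaller one.

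The subexponential factor is not fully determined. For $\nu=2$ with a leaf, our bounds on its logarithm differ by a factor of $\ln m$. For the other schemas with $\rho=1$ covered by Theorem 6(c), including Yelp with mutual friendship, we do not know whether the logarithm of the cost grows like a fixed power of $m$.
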